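# Finding generalized Walras–Wald equilibrium without monotonicity: critical planes and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized Walras–Wald equilibrium (GE) when a fixed number of goods and factors follow a fixed price and supply law, and the rest of the economy is an arbitrary nonnegative linear program. The law is positive, twice continuously differentiable and semialgebraic on a box. Its derivative defines a bilinear form, which pairs changes of prices with changes of quantities. If this form is nowhere symmetric and positive semidefinite on a plane, we find an ε-equilibrium in time polynomial in the size of the technology and in $\ln(1/\varepsilon)$. If it is symmetric and positive definite on a plane at one interior point, the problem is CLS-hard. It is PPAD-complete if, in addition, the cross effects at that point are not all symmetric. Unless all problems in CLS are polynomially solvable, this characterizes the laws that remain tractable under small $C^1$ perturbations. In particular, every two-good market with everywhere unequal cross effects is tractable, however far it is from monotone. The method rests on a new fact about plane Lipschitz vector fields: if the curl is bounded away from zero with constant sign, and the field points outward on a square, an ε-zero can be found with $O(\ln^3(1/\varepsilon))$ evaluations.

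*Mathematics Subject Classification.* Primary 90C33, 91B50; Secondary 68Q17, 90C60.

*Key words and phrases.* Generalized equilibrium, nonmonotone variational inequality, topological degree, polynomial complexity, PPAD, CLS.

## 1. Introduction

In the Walras–Wald model the prices $c(x)$ of goods depend on the output $x$. At equilibrium the output solves the linear program (LP) formed with these very prices. Kuhn [18] derived the existence of equilibrium from LP duality and Kakutani's theorem. Zuchovitsky, Polyak and Primak [27] also let the supply $b(\lambda)$ of factors depend on their prices $\lambda$, which gives the GE.

Polyak [21] called $c$ and $b$ *well defined* if $-c$ and $b$ are strongly monotone. He proved that the GE is then unique and that, for Lipschitz data, a projected pseudo-gradient method finds it with Q-linear rate. His later paper [22] includes monotone laws. The point of this work is that suitable market laws make equilibrium computable whatever the technology. It leaves open which laws are suitable.

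Beyond monotonicity, polynomial methods are known under the Minty condition [2], and for problems such as rank-one games, which reduce to bisection in one parameter [1]. On the other hand, games of constant rank are PPAD-hard [19]. Finding a KKT point of a quadratic program is CLS-complete [10], even with only two negative eigenvalues [8]. Chen, Paparas and Yannakakis [7] proved hardness for exchange markets built from nonmonotone and linear utilities, and asked for a dichotomy in that setting.

These results suggest that difficulty begins as soon as monotonicity fails in two directions. We show that for the GE the boundary lies elsewhere.

For two displacements $e=(\xi,\mu)$ and $e'=(\xi',\mu')$ of the point $y=(x,\lambda)$, put

$$a_y(e,e')=(c'(x)\xi,\xi')-(\mu,b'(\lambda)\mu'). \tag{1}$$

This is the change of prices caused by $e$, paired with the change of net quantities caused by $e'$. A law is well defined on a box exactly when $a_y(e,e)<0$ for all $y$ and all $e\ne0$.

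We call a two-dimensional subspace a *critical plane* at $y$ if $a_y$ is symmetric and positive definite on it. We call it *weakly critical* if $a_y$ is symmetric and positive semidefinite on it. The law is *noncritical* if it has no weakly critical plane at any point.

Fix a law satisfying Assumption A of Section 2. The technology and the accuracy ε, written in binary, form the input. We prove the following.

1. If the law is noncritical, an ε-equilibrium can be found in polynomial time (Theorem 2).
2. If it has a critical plane at an interior point, the problem is CLS-hard. If $c'$ or $b'$ is nonsymmetric at that point, the problem is PPAD-complete (Theorem 3).
3. Unless CLS is polynomially solvable, the noncritical laws form exactly the $C^1$-interior of the set of polynomially solvable laws (Corollary 1).

For example, take two goods with

$$c(x)=(1+x_1+\omega x_2,\ 1+x_2). \tag{2}$$

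The problem is CLS-hard for $\omega=0$ and polynomial for every fixed rational $\omega>0$. Thus destroying the potential makes the problem easier.

With three goods and

$$c_j(x)=10+x_j-2x_1-3x_2-4x_3,\qquad j=1,2,3,$$

every price falls with every output. Yet the plane $2\xi_1+3\xi_2+4\xi_3=0$ is critical, and the problem is PPAD-complete.

The main new ingredient is the method for noncritical laws. Finding a zero of a plane field requires in general a power of $1/\varepsilon$ evaluations [13], and so does finding a stationary point of a function [15]. Polylogarithmic bounds are known under coordinatewise monotonicity [14]. We obtain one from a sign condition on the curl.

The underlying observation is that a field with positive curl cannot be small all along a short loop that encloses a large area. This is familiar in the geometry of the Heisenberg group [4, 25]; I know of no earlier algorithmic use of it. The hardness theorem extends to every law with an interior critical plane what is essentially known for symmetric affine laws [8].

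Section 2 fixes the model. Section 3 treats plane fields, and Section 4 applies the result to the GE. Section 5 shows how an LP can imitate a nonlinear cost. Section 6 proves hardness and the characterization.

## 2. Statement of the problem and the assumptions

The economy is described by two sets of data.

1) The *law* gives the prices $c(x)$ of $n$ goods and the supplies $b(\lambda)$ of $m$ factors. Here $y=(x,\lambda)\in Y=[0,1]^d$ and $d=n+m$. Either $n$ or $m$ may be zero.

2) The *technology* adds any number of goods, with outputs $x^0$ and constant prices $c^0$, and any number of factors with constant supplies $b^0$. The plan $X=(x,x^0)$ consumes $A_1X$ of the first $m$ factors and $A_0X$ of the additional ones.

We make two assumptions.

**A.** The functions $c$ and $b$ are positive on $Y$. Near $Y$ they are twice continuously differentiable and semialgebraic over $\mathbf Q$.

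**B.** The data $A_0,A_1,c^0,b^0$ are rational and nonnegative. Each additional good consumes some additional factor.

Semialgebraicity serves two purposes. Values of the law can be approximated in polynomial time, and the points and matrices that we select can be taken algebraic.

Let $P=\{X\ge0:A_0X\le b^0,\ x\in[0,1]^n\}$. An *ε-GE* is a saddle point $(X,\lambda)\in P\times[0,1]^m$ of

$$(\tilde c,x)+(c^0,x^0)+(\lambda,\tilde b-A_1X), \tag{3}$$

maximal in $X$ and minimal in $\lambda$, for some data satisfying

$$\|(\tilde c-c(x),\ \tilde b-b(\lambda))\|\le\varepsilon .$$

The upper bounds on $x$ and $\lambda$ are capacities and price ceilings, normalized to 1 by the choice of units. If $\varepsilon=0$ and these bounds are not attained, LP duality gives the GE of [21, 27].

The problem $\mathrm{GE}(c,b)$ is to find an ε-GE, given a technology and a rational $\varepsilon\in(0,1)$. Throughout, $\ell=\ln(2/\varepsilon)$. The letter $C$ and the symbol $O(\cdot)$ denote constants that may depend on the law, but not on the input.

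Put

$$F(y)=(-c(x),b(\lambda)),\qquad \Sigma=\operatorname{diag}(I_n,-I_m),$$

$$\Omega_y(e,e')=(\Sigma F'(y)e,e')-(\Sigma F'(y)e',e).$$

Then $a_y(e,e)=-(F'(y)e,e)$ and $\Omega_y(e,e')=a_y(e',e)-a_y(e,e')$. So a plane is critical when $F'(y)$ is negative definite on it and $\Omega_y$ vanishes on it.

Write $t\in T(y)$ if $y$ is part of a saddle point of (3) with $(\tilde c,-\tilde b)=t$. Equilibrium means $0\in F(y)+T(y)$.

**Lemma 1.** *The operator $T$ is maximal monotone, and its resolvents can be computed exactly in polynomial time. Its graph is a finite union of polyhedra. Any two directions $(\Delta y,\Delta t)$ and $(\Delta y',\Delta t')$ in one of these polyhedra satisfy*

$$(\Sigma\Delta t,\Delta y')=(\Sigma\Delta t',\Delta y). \tag{4}$$

*The same holds if $Y$ is replaced by a smaller rational box for which $P$ remains nonempty.*

*Proof.* Let $\mathcal N$ denote the normal cone. The saddle point conditions are

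$$(t_x,c^0)-A_1^T\lambda\in\mathcal N_P(X),\qquad t_\lambda+A_1X\in\mathcal N_{[0,1]^m}(\lambda).$$

They imply monotonicity. The inclusion $w\in y+sT(y)$, $s>0$, is a convex-concave quadratic saddle point problem on polytopes. It is therefore solvable, and it reduces to convex quadratic programming, which is polynomial [17].

Fix a face of $P$ and a face of $[0,1]^m$, together with their normal cones. This gives one polyhedron of the graph. On it, changes of the normals are orthogonal to changes of $X$ and $\lambda$. Hence both sides of (4) equal $(\Delta\lambda,A_1\Delta X')+(\Delta\lambda',A_1\Delta X)$. □

We use the normal map [23]

$$G(w)=w-J(w)+F(J(w)),\qquad J=(I+T)^{-1}. \tag{5}$$

Since $G(w)-F(J(w))\in T(J(w))$, an *ε-zero* of $G$, that is, a point with $\|G(w)\|\le\varepsilon$, yields an ε-GE.

The Lipschitz constant of $G$ and the supremum of $\|G(w)-w\|$ are bounded independently of the technology. Hence $I-G$ maps a fixed cube into itself, so $\mathrm{GE}(c,b)$ belongs to PPAD [20]. Also $(G(w),w)\ge1$ on the boundary of a fixed large cube centered at the origin.

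## 3. Zeros of plane fields with nonvanishing curl

We consider maps $g:\mathbf R^2\to\mathbf R^2$ with the following property, for some $L\ge1$.

**(H)** The map $g$ is $L$-Lipschitz. There is a measurable field $V$ with $\|V\|\le L\|g\|$ and $\operatorname{div}V\ge1$ in the sense of distributions.

In this section constants may depend on $L$. The first lemma says that $\|g\|$ can always be increased nearby without passing through a deep valley.

**Lemma 2.** *Under (H) there are $\theta\in(0,1/4)$ and $R>1$, depending only on $L$, with the following property. If $\|g(z_0)\|=a>0$, then a path in $B(z_0,Ra)\cap\{\|g\|>\theta a\}$ joins $z_0$ to a point where $\|g\|\ge4a$.*

*Proof.* Condition (H) is preserved when $g$ and $V$ are replaced by $g(z_0+az)/a$ and $V(z_0+az)/a$. So let $z_0=0$ and $a=1$.

Let $U$ be the component of $\{\|z\|<R,\ \|g\|>\theta\}$ containing 0. Suppose that $\|g\|<4$ on $U$. Put

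$$\kappa=\frac1{16L},\qquad\gamma=\frac1{4L^2},\qquad I=\int_Ue^{-\kappa\|z\|}\|g\|^\gamma\,dz .$$

Define

$$\varphi=(e^{-\kappa\|z\|}-e^{-\kappa R})(\|g\|^\gamma-\theta^\gamma)$$

on $U$, and $\varphi=0$ elsewhere. This function is nonnegative, Lipschitz and compactly supported. Therefore

$$\int\varphi\le\int\|V\|\,\|\nabla\varphi\|\le(4L\kappa+\gamma L^2)I=I/2 .$$

On the other hand,

$$\int\varphi\ge I-2\pi\kappa^{-2}\theta^\gamma-4\pi R^2e^{-\kappa R}.$$

The set $U$ contains $B(0,1/(2L))$, where $\|g\|\ge1/2$. So $I$ is bounded below by a positive constant depending only on $L$. For small $\theta$ and large $R$ the two estimates contradict each other. □

We describe the methods below with exact function values. It is enough to know these values within a small fixed multiple of ε. Indeed, a method stops on meeting a value of norm at most ε, so all values that it continues with have a small relative error, and every test leaves room for such an error. Meshes can be rounded to powers of two.

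We say that a finite set $Z$ *guards* a set $\Gamma$ for the map $g$ if

$$\operatorname{dist}(z,Z)+\varepsilon\le C\|g(z)\|,\qquad z\in\Gamma. \tag{6}$$

**Lemma 3.** *Assume (H), and let $\varepsilon\le r\le1$. With $O(\ell^2)$ evaluations of $g$ in $B(z_0,Cr)$, one finds either an ε-zero there, or a closed polygon $\Gamma\subset B(z_0,Cr)\setminus B(z_0,r)$. The polygon winds once around $z_0$, has $O(\ell)$ vertices, and is guarded by its vertices.*

*Proof.* Call a segment *safe* if it has an endpoint $z$ with $\|g(z)\|\ge\varepsilon$, and its length is at most $\|g(z)\|/(2L)$. On such a segment $\|g\|\ge\|g(z)\|/2$, so its endpoints guard it.

*Climbing.* Let $a=\|g(z)\|>\varepsilon$. Evaluate $g$ in $B(z,(R+1)a)$ on the lattice of mesh $\theta a/(20L)$ through $z$. This takes $O(1)$ evaluations. Rounding the path of Lemma 2 to the lattice shows that there is a chain of neighboring lattice points, diagonal steps allowed, which starts at $z$, keeps $\|g\|\ge\theta a/2$, and ends with $\|g\|\ge2a$. Graph search finds such a chain. Its steps are safe.

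Repeat this as long as $\|g\|<r$. Then make one more safe step, to a nearest point of the lattice $(r/(4L))\mathbf Z^2$. Call that point the *color* of $z$; ties are broken by a fixed rule.

The successive values of $a$ at least double. Hence $z$ is joined to its color by $O(\ell)$ safe segments, found with $O(\ell)$ evaluations, all within distance $C_1r$ of $z$.

*Joining colors.* Take the square with center $z_0$ and half-side $(C_1+3)r$. Divide a side $[p,q]$ into steps of length at most $\varepsilon/(4L)$. There are many division points, but only $O(1)$ colors among them.

Let $\mathcal S$ consist initially of the color of $p$. While the color of $q$ is not in $\mathcal S$, use bisection to find consecutive division points $z,z'$ such that the color of $z$ is in $\mathcal S$ and that of $z'$ is not. The two climbs and the safe segment $[z,z']$ connect these colors. Add the color of $z'$ to $\mathcal S$.

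After $O(1)$ bisections, $p$ is joined to $q$ by $O(\ell)$ safe segments. The cost is $O(\ell^2)$ evaluations. The path lies in a convex neighborhood of $[p,q]$ that misses $B(z_0,r)$. The four paths obtained in this way form $\Gamma$. □

The next lemma holds in any fixed dimension.

**Lemma 4.** *Let $G:\mathbf R^d\to\mathbf R^d$ be $L$-Lipschitz, with $(G(w),w)\ge1$ on the boundary of a cube $W$ centered at 0. Suppose there is a procedure which, for $w_0\in W$ and $\varepsilon\le r\le r_0$, returns either an $O(\varepsilon)$-zero, or $O(\ell)$ points in a fixed bounded region that guard the boundary of an open set $D$ with*

$$B(w_0,r)\subset D\subset B(w_0,C_0r).$$

*Then an $O(\varepsilon)$-zero can be found with $O(\ell)$ calls of the procedure, $O(\ell^3)$ further evaluations of $G$, and further work polynomial in $\ell$. The constants depend also on $d$, $W$, $r_0$ and $C_0$.*

*Proof.* We may assume that ε is small. An evaluation at $v$ with $\|G(v)\|>\varepsilon$ *certifies* the coordinate cube with center $v$ and half-side $\|G(v)\|/(8L\sqrt d)$. On this cube $\|G-G(v)\|\le\|G(v)\|/8$.

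A guarded set can be covered by interiors of certified cubes. For each guard $z$ and each of the $O(\ell)$ scales $s=2^j\varepsilon$, evaluate $G$ on a net of mesh $s/C$ in $B(z,s)$. If $w$ is guarded by $z$, take $s$ comparable to $\|w-z\|+\varepsilon$. Then $\|G(w)\|\ge s/C'$ by (6). For a sufficiently large $C$, the cube of the nearest net point contains $w$ in its interior. Thus one call of the procedure leads to $O(\ell^2)$ evaluations.

Begin by covering $\partial W$ with $O(1)$ certified cubes. At every stage, cut $W$ into cells by the face hyperplanes of all cubes certified so far. Let $U$ be the union of the closed cells that are contained in no certified cube. It contains all zeros of $G$ in $W$ and misses the interiors of the certified cubes. The degrees of $G$ on the components of $U$ add up to 1.

These degrees can be computed without new evaluations. Triangulate the cells. To each vertex lying in a certified cube assign the value of $G$ at the center of one such cube. Assign 0 to the other vertices, and interpolate linearly.

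A boundary simplex of a component lies in a certified cube, say with center $v$. On that simplex, both $G$ and the interpolant have positive scalar product with $G(v)$. So they have the same degree. For the interpolant the degree is the signed number of preimages of a generic point near 0. Since $d$ is fixed, it can be computed in polynomial time.

Let $K$ be a component with nonzero degree and diameter $\Delta$. Cover it by $O(1)$ balls of radius $r=\min\{r_0,\Delta/(4C_0)\}$. Call the procedure for each ball, and cover the guarded boundaries by certified cubes.

Each new component inside $K$ meets one of the balls and avoids the corresponding $\partial D$. So it lies in $D$ and has diameter at most $\Delta/2$. One of these components has nonzero degree. After $O(\ell)$ stages we reach $\Delta=O(\varepsilon)$. Since $K$ contains a zero, any point of $K$ is then an $O(\varepsilon)$-zero. □

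**Theorem 1.** *Let $g:\mathbf R^2\to\mathbf R^2$ be Lipschitz, with $(g(z),z)\ge1$ on the boundary of a square centered at 0. Suppose that $\pm\operatorname{curl}g\ge\omega>0$ almost everywhere, with a fixed sign, or that the same holds for $\operatorname{div}g$. Then an ε-zero of $g$ can be found with $O(\ell^3)$ evaluations. The constant depends only on the square, on $\omega$ and on the Lipschitz constant.*

*Proof.* Condition (H) holds with $V=\pm(g_2,-g_1)/\omega$ or $V=\pm g/\omega$. Lemma 3 supplies the procedure of Lemma 4, with $D$ the set of points around which $\Gamma$ has nonzero winding number. Finally, replace ε by a small multiple of itself. □

## 4. A polynomial method for noncritical laws

We now reduce the GE locally to a plane field satisfying (H). For a box $Y_1\subset Y$, let $T_1$ be the operator of Lemma 1 with $Y_1$ in place of $Y$. Then $T(y)\subset T_1(y)$ on $Y_1$, with equality at points interior to $Y_1$ relative to $Y$.

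**Lemma 5.** *Let the law be noncritical. For every $\bar y\in Y$ there are a rational box $Y_1$, which is a relative neighborhood of $\bar y$, and a rational $2\times d$ matrix $B$, such that $F+B^TB$ is strongly monotone on $Y_1$. Moreover, for every technology for which $T_1$ is defined, the maps*

$$y(z)=(F+B^TB+T_1)^{-1}(B^Tz),\qquad g(z)=z-By(z) \tag{7}$$

*are Lipschitz, and $g$ satisfies (H). The constants do not depend on the technology.*

*Proof.* Put $M=F'(\bar y)$, $\Omega=\Omega_{\bar y}$ and $S=\frac12(M+M^T)-\tau I$. By compactness of the set of planes, we can choose $\tau>0$ so that $S$ is nonsingular and

$$\Omega\text{ does not vanish on any plane on which }S\text{ is nonpositive.} \tag{8}$$

Every skew form on a three-dimensional space vanishes on some plane. So $S$ has $\nu\le2$ negative eigenvalues.

Take the first $\nu$ rows of $B$ close to large multiples of the corresponding orthonormal eigenvectors, and the remaining rows zero. Then $S+B^TB\succ0$. If $\nu=2$, we also have $BS^{-1}B^T\prec0$.

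Choose $Y_1$ so small that the symmetric part of $F'$ dominates $S$ on it. Then $F+B^TB$ is strongly monotone on $Y_1$. Hence (7) defines maps on the whole plane, with uniform Lipschitz constants.

If $\nu<2$, then $g_2(z)=z_2$, and (H) holds with $V=(0,g_2)$. Now let $\nu=2$. By (7),

$$t(z):=B^Tg(z)-F(y(z))\in T_1(y(z)). \tag{9}$$

At a point of differentiability put $U=y'(z)$ and $Q=g'(z)=I-BU$. Monotonicity of $T_1$ gives $(t'(z)h,Uh)\ge0$, and therefore

$$(SUh,Uh)\le(Qh,BUh),\qquad h\in\mathbf R^2. \tag{10}$$

Equivalently, $((S+B^TB)Uh,Uh)\le(h,BUh)$. So the set $\mathcal K$ of all $d\times2$ matrices $U$ satisfying (10), with $Q=I-BU$, is convex and compact.

For $U\in\mathcal K$ define

$$\tilde U=U-\tfrac12S^{-1}B^TQ.$$

Expanding and using (10), we get

$$(S\tilde Uh,\tilde Uh)\le\tfrac14(BS^{-1}B^TQh,Qh)\le0 .$$

If $\tilde Uh=0$, this forces $Qh=0$. Then $Uh=0$ and $h=Qh+BUh=0$. So the columns of $\tilde U$ span a plane on which $S$ is nonpositive.

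Write $\Omega[U]$ for the value of $\Omega$ on the two columns of $U$. By (8), $\Omega[\tilde U]$ does not vanish on $\mathcal K$. Since $\mathcal K$ is connected and compact, there are a fixed sign and $\omega>0$ with $\pm\Omega[\tilde U]\ge2\omega$ on $\mathcal K$. Shrink $Y_1$ so that

$$|\Omega_y[U]-\Omega[U]|\le\omega,\qquad y\in Y_1,\ U\in\mathcal K.$$

The Lipschitz map $(y(z),t(z))$ takes values in the finitely many polyhedra of Lemma 1. At almost every $z$ its derivative consists of directions in one of them. So (4) and (9) give

$$\Omega_{y(z)}[U]=(\Sigma B^T\partial_1g,\partial_2y)-(\Sigma B^T\partial_2g,\partial_1y). \tag{11}$$

Consider the function

$$j(z)=\big(\Omega[\tilde U]-\Omega[U]\big)+\Omega_{y(z)}[U].$$

It satisfies $\pm j\ge\omega$ almost everywhere. By (11) and the definition of $\tilde U$, it is a linear combination, with constant coefficients, of Jacobians

$$\partial_1g_i\,\partial_2\phi-\partial_2g_i\,\partial_1\phi=\operatorname{div}(g_i\partial_2\phi,\ -g_i\partial_1\phi),$$

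where $\phi$ is a component of $y$ or of $g$. This identity holds in distributions for Lipschitz functions. Hence $\pm j/\omega=\operatorname{div}V$ with $\|V\|\le C\|g\|$. □

**Theorem 2.** *Under Assumptions A and B, if the law is noncritical, then $\mathrm{GE}(c,b)$ is solvable in polynomial time. The method solves $O(\ell^4)$ convex quadratic programs, and this number is independent of the technology.*

*Proof.* By compactness, finitely many pairs $(Y_1,B)$ from Lemma 5 and one number $\rho>0$ suffice for the following: every set $B(y,\rho)\cap Y$ with $y\in Y$ lies in one of the boxes. These data depend only on the law.

We construct the procedure of Lemma 4 for the map (5). Let $L$ be its Lipschitz constant, and let $w_0$ and $\varepsilon\le r\le r_0$ be given, where $r_0$ is a small constant.

If $\|G(w_0)\|\ge4Lr$, the point $w_0$ guards the boundary of $B(w_0,r)$. Otherwise choose a box containing $B(J(w_0),\rho)\cap Y$, and put

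$$\zeta(w)=BJ(w),\qquad\hat w(z)=y(z)+t(z).$$

Both maps are Lipschitz. For $\|w-w_0\|<\rho$ we have

$$B^T\zeta(w)+G(w)\in(F+B^TB+T_1)(J(w)).$$

Strong monotonicity gives $\|J(w)-y(\zeta(w))\|\le C\|G(w)\|$. Together with (5), (7) and (9), this yields

$$\|g(\zeta(w))\|+\|w-\hat w(\zeta(w))\|\le C\|G(w)\|. \tag{12}$$

Apply Lemma 3 to $g$, with center $z_0=\zeta(w_0)$ and radius $(1+\|B\|)r$. Every point $z$ examined satisfies $\|y(z)-J(w_0)\|\le Cr<\rho$. Thus $t(z)\in T(y(z))$, and $G(\hat w(z))=B^Tg(z)$. So an ε-zero of $g$ gives an $O(\varepsilon)$-zero of $G$.

Otherwise we obtain a polygon $\Gamma$. Let $D$ be the set of $w\in B(w_0,C_0r)$ such that $\Gamma$ has nonzero winding number around $\zeta(w)$. It contains $B(w_0,r)$. We claim that $\partial D$ is guarded by $w_0$ and the points $\hat w(z)$, where $z$ runs over the vertices of $\Gamma$.

Let $w\in\partial D$. If $\zeta(w)\in\Gamma$, the claim follows from (6) and (12). In the remaining case $\|w-w_0\|=C_0r$ and $\|\zeta(w)-z_0\|\le Cr$. Applying (12) at $w$ and at $w_0$ gives

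$$C_0r\le C\|G(w)\|+Cr,$$

with $C$ independent of $C_0$. Take $C_0=2C$, and then $r_0$ small enough. We get $\|G(w)\|\ge r$, so $w_0$ guards $w$.

Lemma 4 now finds an $O(\varepsilon)$-zero with $O(\ell^3)$ evaluations of $G$ and $g$. An evaluation of $G$ needs one resolvent. To evaluate $g$, use the iteration

$$y^{k+1}=(I+sT_1)^{-1}\big(y^k-s(F(y^k)+B^TBy^k-B^Tz)\big).$$

This is the pseudo-gradient method of [21], with the resolvent in place of the projection. For a small fixed $s$ it is a contraction whose ratio depends only on the law. So $O(\ell)$ steps suffice, with arguments rounded to $O(\ell)$ digits. □

## 5. Linear programming models of nonlinear costs

A *δ-model* of a function $h$ on a box is a rational polytope, given by inequalities in variables $(u,\tau,\dots)$, with two properties. Its projection on $u$ is the box, and the least value $\hat h(u)$ of $\tau$ over $u$ satisfies $|\hat h-h|\le\delta$. We call $h$ *representable* if δ-models can be constructed in time polynomial in the input and in $\ln(1/\delta)$. A representable function is convex.

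Sums, maxima, nonnegative multiples and affine substitutions preserve representability. A convex function is also representable if it is so on each of a fixed number of boxes partitioning its domain: take the convex hull of the models [3].

We use the folding construction familiar from [5, 26]. For $t=t_0\in[-1,1]$ impose

$$|t_{j-1}|\le s_j\le2^{1-j},\qquad t_j=s_j-2^{-j},\qquad j=1,\dots,k. \tag{13}$$

With the linear expression $\Lambda=\sum_j(2^{1-j}t_j+4^{-j})$, telescoping gives

$$\Lambda+t_k^2=t^2+\sum_j(s_j^2-t_{j-1}^2). \tag{14}$$

The slacks $e_j=s_j-|t_{j-1}|$ satisfy $s_j^2-t_{j-1}^2\ge e_js_j\ge e_j^2$.

We call the folding *exact* if all slacks vanish. Exact folding maps each of $2^k$ equal cells isometrically onto $[-2^{-k},2^{-k}]$. The signs of $t_0,\dots,t_{k-1}$ identify the cell. Their absolute values are at least the distance from $t$ to the ends of the cell.

By (14), $t^2$ is representable, and hence so is every convex quadratic function with rational coefficients.

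**Lemma 6.** *For a fixed rational polynomial $p$ on a rational cube, $K\|v\|^2+p(v)$ is representable for all large rational $K$.*

*Proof.* We may take the cube $[0,1]^d$. By (14), the set of pairs $(t,\tau)$ defined by (13) and $\Lambda\le\tau\le1$ contains all points $(t,t^2)$ and satisfies $\tau\ge t^2-4^{-k}$. The cone $\mathcal C$ over this set contains all triples $\mu_0(1,t,t^2)$ with $\mu_0\ge0$ and $|t|\le1$. On $\mathcal C$,

$$\mu_2-2s\mu_1+s^2\mu_0\ge-4^{-k}\mu_0\quad\text{for all real }s. \tag{15}$$

As variables take the values, in $[0,1]$, of a linear functional $\mathcal L$ on the monomials of degree at most $\deg p+2$. Require $\mathcal L(1)=1$, $\mathcal L(v_i)=u_i$, and

$$(\mathcal L(\alpha),\mathcal L(\alpha l),\mathcal L(\alpha l^2))\in\mathcal C.$$

Here $l$ runs over the forms $(v_i\pm v_j)/2$, and $\alpha$ is $\beta$ or $1-\beta$ for a monomial $\beta$ of degree at most $\deg p$. Put $\tau=\mathcal L(K\|v\|^2+p)$. Evaluation at $u$ is a feasible functional.

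Conversely, the remainder of the first-order Taylor expansion of $p$ at $u$ is a combination of terms $\beta(v)\,l(v-u)^2$, with coefficients bounded uniformly in $u$. In terms with negative coefficients write $-\beta=(1-\beta)-1$. Note that $\|v-u\|^2-l(v-u)^2$ is a nonnegative combination of squares of the same forms.

For large $K$, the remainder of $K\|v\|^2+p$ is therefore a bounded nonnegative combination of terms $\alpha(v)\,l(v-u)^2$. By (15), $\tau\ge K\|u\|^2+p(u)-O(4^{-k})$. □

Call an input function $\Phi:\mathbf R^d\to\mathbf R$ *effective* if two conditions hold. First, its values can be approximated in time polynomial in the input and the number of digits. Second, on each fixed cube, $\Phi$, $\nabla\Phi$ and the Lipschitz constant of $\nabla\Phi$ are bounded by a number $\Gamma_0$ with polynomially many digits.

**Lemma 7.** *Given an effective $\Phi$, a fixed cube and $\delta>0$, one can specify in polynomial time a $C^1$ function $\tilde\Phi$ and a rational $\eta_0>0$ with the following properties. On the cube $\|\nabla\tilde\Phi-\nabla\Phi\|\le\delta$, and $\|u\|^2+\eta\tilde\Phi(u)$ is representable for every rational $0<\eta\le\eta_0$.*

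*Proof.* Let $\mathsf B$ be the tensor product quadratic B-spline. It is $C^1$, piecewise polynomial, even in each variable and supported in $[-3/2,3/2]^d$, with $0\le\mathsf B\le1$. Its integer translates reproduce affine functions. Put

$$\tilde\Phi(u)=\sum_{i\in\mathbf Z^d}a_i\,\mathsf B(u/\sigma-i),$$

where $\sigma$ is a small power of two and $a_i$ is a binary approximation of $\Phi(\sigma i)$ within $\sigma^2$. The error in the gradient is $O(\Gamma_0\sigma)$, which we make less than δ. Adding a constant, we may assume $a_i\ge0$.

Split the sum according to the binary digits of $a_i$ and the residue of $i$ modulo 4. (Residue classes are used similarly in [10].) This gives polynomially many sums of disjoint bumps, each bump being switched on or off by a Boolean circuit. It suffices to treat one such sum.

After translation and scaling, the task is to represent

$$h(u)=\|u\|^2+\eta\,\chi(u)\,\beta(v(u)),\qquad u\in[-1,1]^d.$$

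Here $v(u)$ is the result of $k$ exact foldings of each coordinate, $\varsigma=2^{-k}$, and $\beta(v)=\mathsf B(2v/\varsigma)$. The bit $\chi(u)$ is computed by a circuit from the signs that identify the cell.

Impose (13) in each coordinate, and let $v$ be the vector of the last variables $t_k$. For each sign introduce two wires,

$$0\le\theta_j^\pm\le\min\{1,\ 4(s_j\pm t_{j-1})/\varsigma\}.$$

Write $1-\chi$ as a circuit of $q$ AND and OR gates in these literals. Give each gate a variable $\theta\in[0,1]$. For AND require $\theta\le\theta'$ and $\theta\le\theta''$; for OR require $\theta\le\theta'+\theta''$.

Let $\theta$ now denote the output, and let $\Lambda$ be summed over the coordinates. We minimize

$$\tau=\Lambda+\max\{\|v\|^2,\ \|v\|^2+\eta\beta(v)-\eta\theta\}.$$

For $\eta\le\varsigma^2/C$ the maximum is representable, by Lemma 6 and the gluing rule. So it remains to show that the minimum of $\tau$ is $h(u)$. By (14),

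$$\tau=\|u\|^2+\sum(s_j^2-t_{j-1}^2)+\eta\,(\beta(v)-\theta)_+ . \tag{16}$$

If $\beta(v(u))=0$, exact folding with all wires zero gives $\tau=h(u)$. If $\beta(v(u))>0$, all exact values $|t_{j-1}|$ are at least $\varsigma/4$. The true Boolean values of the wires are then feasible, and again $\tau=h(u)$.

For the lower bound, only the case $\chi(u)=1$, $\beta(v(u))>0$ needs proof. Let $e$ be the sum of all slacks. Every $s_j$ and $t_j$ is within $e$ of its exact value.

If $e\ge\varsigma/8$, the sum in (16) is at least $\varsigma^2/(64dk)$. If $e<\varsigma/8$, all $s_j\ge\varsigma/8$, so this sum is at least $e\varsigma/8$. In the latter case every false input wire is at most $8e/\varsigma$. Hence

$$\theta\le2^{q+3}e/\varsigma,\qquad \beta(v)\ge\beta(v(u))-Ce/\varsigma.$$

In both cases $\tau\ge h(u)$, provided $\eta\le2^{-q}\varsigma^2/(Ck)$. □

Next we put an arbitrary LP into the nonnegative form required by Assumption B.

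**Lemma 8.** *Let $\Pi$ be a nonempty rational polytope with rational affine functions $x(\pi)\in(0,1)^n$, $r(\pi)\in\mathbf R^m$ and $\tau(\pi)$. Let $D_\lambda\subset(0,1)^m$ be a rational parallelepiped. One can construct in polynomial time a technology with the following property. For ε below a constant, every ε-GE gives a saddle point $(\pi,\lambda)\in\Pi\times D_\lambda$ of*

$$(\tilde c,x(\pi))-\tau(\pi)+(\lambda,\tilde b-r(\pi)), \tag{17}$$

*with $x=x(\pi)$.*

*Proof.* Choose a rational $\bar r>1+\max b_i$. Add variables $r'\in[0,\bar r]^m$ and a variable $\tau'$, bounded above by a sufficiently large number, such that

$$\tau'\ge\tau(\pi)+\max_{\lambda'\in D_\lambda}(\lambda',r(\pi)-r').$$

Scale the resulting polytope into a unit cube with coordinates $z$. We arrange that $x(\pi)$ and $r'/\bar r$ are among these coordinates.

Introduce additional goods $z_j,z_j'$ with $z_j+z'_j\le1$. In every inequality replace each negative term $-\alpha z_j$ by $\alpha z_j'-\alpha$, and move the constant to the right. The coefficients are now nonnegative. So are the right sides, because the polytope is nonempty.

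If $z_j$ is the coordinate $x_i(\pi)$, add the constraint $x_i+z'_j\le1$. It is tight at an optimum, since $\tilde c_i>0$. Let the consumption of the first $m$ factors be $r'$. Choose the constant prices so that the revenue from the additional goods is $K\sum(z_j+z_j')-\tau'$, up to a constant.

Let $e=\sum(1-z_j-z'_j)$. By Hoffman's bound [24, §10.4], $z$ is within $C_He$ of the original polytope, where $C_H$ has polynomially many digits. So a sufficiently large $K$ with polynomially many digits makes the prices positive and forces $e=0$ at every optimum.

Thus $(\pi,r')$ maximizes

$$(\tilde c,x(\pi))-\tau(\pi)-(\lambda,r')+\min_{\lambda'\in D_\lambda}(\lambda',r'-r(\pi)).$$

By the minimax theorem, it forms a saddle point with some $\lambda'\in D_\lambda$. If $\lambda_i>\lambda'_i$, then $r'_i=0<\tilde b_i$, and (3) forces $\lambda_i=0$. If $\lambda_i<\lambda'_i$, then $r_i'=\bar r>\tilde b_i$, and (3) forces $\lambda_i=1$. Both cases are contradictory. Hence $\lambda=\lambda'$ is interior and $r'=\tilde b$, which gives (17). □

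## 6. Hardness at a critical plane

Let $E$ be a critical plane at an interior point $\bar y$, and put $M=F'(\bar y)$. By the Tarski–Seidenberg theorem we may take these objects algebraic. The same applies to the fixed matrices constructed below, so all of them can be approximated in polynomial time.

We first find a linear technology that cancels the law along $E$.

**Lemma 9.** *There is a matrix*

$$H=\begin{pmatrix}H_1&H_0^T\\-H_0&H_2\end{pmatrix},\qquad H_1,H_2\text{ symmetric positive definite},$$

*such that $N=M+H$ vanishes on $E$, and $(Ne,e)>0$ for all nonzero $e$ in a rational $\Sigma$-invariant subspace $E_+$ of codimension two.*

*Proof.* For $e=(\xi,\mu)$ put $p(e)=(c'\xi,\mu)$ and $q(e)=(\xi,-b'\mu)$. The form $(p(e),q(e'))=a_{\bar y}(e,e')$ is a scalar product on $E$.

Let the matrices $\mathsf P,\mathsf Q$ have as columns the values of $p,q$ on a basis of $E$. Add the orthogonal projector onto $q(E)^\perp$ to $\mathsf P(\mathsf P^T\mathsf Q)^{-1}\mathsf P^T$. The result is symmetric positive definite and maps $q(e)$ to $p(e)$ for $e\in E$. Complete the square in its quadratic form:

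$$(H_1\xi,\xi)+\big(H_2^{-1}(\varrho+H_0\xi),\ \varrho+H_0\xi\big).$$

The relation between $q$ and $p$ now reads $He=-Me$ on $E$.

Let $s$ be the symmetric part of the form $(Ne,e')$. It is $\Sigma$-invariant and vanishes on $E$, hence also on $\Sigma E$. Let $E'$ be a complement of $E\cap\Sigma E$ in $E$, and put $k=\dim E'$.

Let $\Pi_E$ be the orthogonal projector onto $E^\perp$. For small $\tau$, adding $\tau\Sigma\Pi_E$ to $H$ preserves the properties already obtained. It changes the pairing $s(e,\Sigma e')$ on $E'$ by

$$\tfrac\tau2(\Pi_E\Sigma e,\Sigma e'),$$

which is positive definite for $\tau>0$. So we can make this pairing nondegenerate.

Then $s$ has signature $(k,k)$ on $E'\oplus\Sigma E'$. Diagonalizing it separately on goods and factors gives a $\Sigma$-invariant positive subspace of dimension $k$.

Finally, add to $H$ a large multiple of the orthogonal projector onto $(E+\Sigma E)^\perp$. This subspace is $\Sigma$-invariant and has dimension $d-2-k$. The form $s$ becomes positive definite on the sum of the two subspaces, which has dimension $d-2$. Positivity is an open condition, so the sum can be replaced by a nearby rational $\Sigma$-invariant subspace. □

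Make a rational change of basis $\mathsf C$, separately on goods and on factors, so that $u=(u',u'')$ with $u'\in\mathbf R^2$ and $E_+=\{u'=0\}$. We keep the letters $M,H,N$ for the transformed matrices $\mathsf C^TM\mathsf C$, and so on. The matrix $\Sigma$ remains diagonal; let $\Sigma'$ be its $u'$-block.

The $u''$-block of $N$ is nonsingular, so $N$ has rank $d-2$. Let $\mathsf E$ and $\mathsf L$ be the $d\times2$ matrices with $u'$-block $I$ whose columns span $\ker N=E$ and $\ker N^T$. For an effective $\Phi$ define

$$\Psi(u')=\mathsf L^T\Sigma\,\nabla\Phi(\mathsf Eu'). \tag{18}$$

**Lemma 10.** *Given an effective $\Phi$ and a small $\delta>0$, one can construct in polynomial time a technology and an ε with the following property. Every ε-GE has $y$ in the interior of $Y$, and determines within $O(\delta)$ a point $u'\in[-1,1]^2$ satisfying*

$$\operatorname{dist}\big(-\Psi(u'),\ \mathcal N_{[-1,1]^2}(u')\big)\le C\delta. \tag{19}$$

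*Proof.* Let $D=[-1,1]^2\times[-R,R]^{d-2}$, with $R$ so large that the $u''$-part of $\mathsf Eu'$ is always interior. Separating goods from factors, write $u=(\xi,\mu)$ and $D=D_\xi\times D_\mu$.

Apply Lemma 7 on a larger cube. Choose $\eta$ sufficiently small compared with $\eta_0$ and $\delta/\Gamma_0^2$. Put $\sigma=\eta\delta$ and $\varepsilon=\sigma^2$. Round $H$, $\bar y$, $c(\bar x)$ and $b(\bar\lambda)$ within $\sigma^2$, writing $\hat y,\hat c,\hat b$ for the last three.

The function

$$h(\xi,\nu)=\tfrac12(H_1\xi,\xi)+\tfrac12(H_2\nu,\nu)+\eta\tilde\Phi(\xi,\nu)$$

is representable and uniformly strongly convex. Here $\xi\in D_\xi$, and $\nu$ ranges over a cube containing $D_\mu$ in its interior. Let $\Pi$ be a $\sigma^2$-model of $h$, with cost coordinate $\tau_0$. Apply Lemma 8 with

$$x(\pi)=\hat x+\sigma\mathsf C_x\xi,\qquad r(\pi)=\hat b+\sigma\mathsf C_\lambda^{-T}(H_0\xi-H_2\nu),$$

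$$\tau(\pi)=\sigma^2\tau_0+(\hat c,x(\pi))-(\hat\lambda,r(\pi)),\qquad D_\lambda=\hat\lambda+\sigma\mathsf C_\lambda D_\mu .$$

Up to a constant and the factor $\sigma^2$, the function (17) becomes

$$(c_*,\xi)-\hat h(\xi,\nu)+(\mu,\ b_*-H_0\xi+H_2\nu).$$

By Taylor's formula, $(-c_*,b_*)=Mu+O(\sigma)$ at an ε-GE.

By strong convexity, $(\xi,\nu)$ is within $O(\sigma)$ of the maximizer obtained with $h$ in place of $\hat h$. Replace $(\xi,\nu)$ by that maximizer. It satisfies

$$H_2(\nu-\mu)+\eta\nabla_\nu\tilde\Phi(\xi,\nu)=0,$$

so $\nu=\mu+O(\eta\Gamma_0)$. The optimality conditions for $\xi$ and $\mu$ therefore give

$$Nu+\eta\Sigma\nabla\Phi(u)+\mathsf n=O(\eta\delta),\qquad\mathsf n\in\mathcal N_D(u). \tag{20}$$

Take the scalar product of (20) with $u-\mathsf Eu'\in E_+$. The term containing $\mathsf n$ is nonnegative, and $Nu=N(u-\mathsf Eu')$. By Lemma 9, $u-\mathsf Eu'=O(\eta\Gamma_0)$. Hence $u''$ is interior and $\mathsf n''=0$. Multiplying (20) by $\eta^{-1}\mathsf L^T$ gives (19). □

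**Theorem 3.** *Let the law satisfy Assumption A and have a critical plane at an interior point $\bar y$.*

(a) *The problem $\mathrm{GE}(c,b)$ is CLS-hard.*

(b) *If $c'(\bar x)$ or $b'(\bar\lambda)$ is not symmetric, then $\mathrm{GE}(c,b)$ is PPAD-complete.*

*In the hard instances, no ε-GE attains a capacity or a price ceiling.*

*Proof of (a).* For $\Phi(u)=f(u')$, formula (18) gives $\Psi=\Sigma'\nabla f$. It suffices to show that (19) is CLS-hard for such fields. Hardness results of this kind are known for minimization [9] and for min-max problems [16]. We give one short construction that covers both and has the regularity we need.

Changing the sign of $f$ if necessary, we may assume $\Psi=(\partial_1f,\ s\,\partial_2f)$ with $s=\pm1$. We may work on a rectangle, since scaling the axes multiplies the components of $\Psi$ by positive factors.

The following problem is CLS-complete [9, 11]. A graph has its vertices in columns of height $k$, and every edge leads to the next column. In-degrees and out-degrees are at most one, and circuits compute successors and predecessors. Given one source in the first column, find another endpoint of a path. By adding columns, we may assume that the other vertices of the first column, and all vertices of the last, are isolated.

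Draw the graph on the horizontal tracks $1,\dots,2k$, using the lower and upper halves for alternate columns. Between two columns, process the edges one at a time. For each edge, exchange the track of its tail with that of its head by adjacent transpositions, in a time slot of fixed length $4k$.

Record only which tracks are occupied. A transposition of an occupied and an empty track is drawn as a smooth step. Any other transposition changes nothing. The occupation of any track at any time is determined by a constant number of calls to the circuits.

We obtain graphs $u_2=\gamma(u_1)$ with bounded slopes and vertical distances at least 1. They begin and end only at sources and sinks. Put

$$\chi_0(t)=(1-9t^2)_+^3,\qquad\chi(u)=\sum_\gamma\chi_0(u_2-\gamma(u_1)).$$

At each endpoint other than the given source, let the corresponding bump fade smoothly to zero, within a unit interval reserved for its column. Continue the given source, at height $j_0$, over $-1\le u_1\le0$ by $\chi_0((u_2-j_0)/w(u_1))$. Here $w$ decreases smoothly from $100k$ to 1 and is constant near both ends.

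On the resulting rectangle $[-1,\bar u]\times[0,2k+1]$ define

$$f=u_1-(2u_1+sK)\chi,\qquad K=2\bar u+3 .$$

With fixed piecewise polynomial profiles, and extended by the same formulas, $f$ is effective. We have

$$\Psi_1=1-2\chi-(2u_1+sK)\partial_1\chi,\qquad\Psi_2=-|2u_1+sK|\,\partial_2\chi .$$

On the top side $\Psi_2\ge0$, and on the bottom side $\Psi_2\le0$. So at any approximate solution $\partial_2\chi$ is small.

Outside the fading bumps, $|\partial_1\chi|\le Ck|\partial_2\chi|$. There, a sufficiently small $\partial_2\chi$ also forces $\chi$ to be within $1/10$ of 0 or 1. Thus, for a suitable δ with polynomially many digits, $|\Psi_1|\ge1/2$, with the sign of $1-2\chi$.

Such a point cannot satisfy (19) unless it lies on the left side with $\Psi_1>0$, or on the right side with $\Psi_1<0$. But $\chi>0.9$ on the left side and $\chi=0$ on the right side. Hence every solution lies in a fading bump and identifies an endpoint.

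*Proof of (b).* Membership in PPAD was shown in Section 2. Now $\Omega=\Omega_{\bar y}\ne0$, and we can choose $E\not\subset\ker\Omega$. Indeed, if $E\subset\ker\Omega$, move one of its basis vectors slightly out of $\ker\Omega$. The new plane is still critical.

The skew part of $\Sigma N$ is that of $\Sigma M$. If $\Sigma\mathsf L=\mathsf E\Sigma'$, then both $\Sigma N$ and its transpose would vanish on $E$, giving $E\subset\ker\Omega$. So we can choose a vector $l$ such that

$$\mathsf k=\Sigma'(\Sigma\mathsf L-\mathsf E\Sigma')^Tl$$

has norm one. For $\Phi(u)=f(u')+\phi(u')\,(l,u-\mathsf Eu')$, formula (18) gives

$$\Sigma'\Psi=\nabla f+\phi\,\mathsf k.$$

Let $v$ be a unit vector orthogonal to $\mathsf k$. The $v$-component of $\Sigma'\Psi$ is $\partial_vf$. Its $\mathsf k$-component can be any prescribed function $\psi$: take $\phi=\psi-\partial_{\mathsf k}f$.

Finding an approximate fixed point of a Lipschitz self-map of $[-1/4,1/4]^2$, given by a circuit and with accuracy written in binary, is PPAD-hard [6]. Extend the map by projection onto the square, and smooth it by a fine partition of unity. Multiply it by a cutoff that equals 1 near the square, and subtract the result from the identity.

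We obtain a $C^3$ field $\Theta$ with $\Theta(u')=u'$ outside $(-1/2,1/2)^2$, for which finding a $\delta_0$-zero is PPAD-hard. Its derivatives are computable in polynomial time and have bounds with polynomially many digits. Let $\Xi_1,\Xi_2$ be the components of $\Sigma'\Theta$ along $v$ and $\mathsf k$.

We imitate $\Xi_1$ by a derivative, using a corrugation as in convex integration [12]. Choose linear coordinates $s=(s_1,s_2)$ in which $v=(1,1)$. The *frame* is the set where $s_1$ or $s_2$ is within $1/20$ of an integer.

Choose 1-periodic, piecewise polynomial $C^3$ functions $\beta$ and $\chi$ such that:

- $\beta'=1$ except within $1/20$ of the integers;
- $\chi=0$ within $1/10$ of $1/3$, and $\chi=1$ within $1/10$ of $2/3$.

Put

$$\omega(s)=\chi(s_1-s_2)\,\beta(s_1-\tfrac13)+(1-\chi(s_1-s_2))\,\beta(s_1-\tfrac23).$$

Then $\partial_v\omega=1$ on the frame. Indeed, suppose $\beta'(s_1-\frac13)\ne1$ at a point of the frame. Then $s_2$ is within $1/20$ of an integer, so $\chi=0$ and $\beta'(s_1-\frac23)=1$. The other case is symmetric.

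Fix $\delta_1$ equal to a small constant times $\delta_0$. With $f_0=\frac12(\Sigma'u',u')$ define

$$f=f_0+\kappa\,\omega(s/\kappa)\,(\Xi_1-\partial_vf_0).$$

For a sufficiently small $\kappa$ with polynomially many digits, $|\partial_vf-\Xi_1|\le\delta_1$ on the frame scaled by $\kappa$. Outside $(-1/2,1/2)^2$ we have $\partial_vf=\Xi_1$ exactly.

To each square of the scaled lattice assign a rational number of absolute value at least $\delta_1$, within $3\delta_1$ of the value of $\Xi_2$ at its center. Let $\psi$ equal this number on the part of the square off the frame, and interpolate across the frame by a smooth partition of unity. For small $\kappa$, we have $|\psi-\Xi_2|\le4\delta_1$ everywhere and $|\psi|\ge\delta_1$ off the frame. The resulting $\Phi$ is effective.

Apply Lemma 10 with δ sufficiently small. On the boundary of $[-1,1]^2$ we have $\Psi=u'+O(\delta_1)$, which excludes (19). At an interior solution $|\psi|<\delta_1$, so the point lies on the frame. There $\|\Theta\|\le\|\Psi\|+5\delta_1$. Hence the ε-GE yields a $\delta_0$-zero of $\Theta$. □

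**Corollary 1.** *Suppose that not every problem in CLS is solvable in polynomial time. Among laws satisfying Assumption A, the following are equivalent.*

(i) *The law $(c,b)$ is noncritical.*

(ii) *For every law $(c_1,b_1)$ sufficiently close to $(c,b)$ in $C^1(Y)$, the problem $\mathrm{GE}(c_1,b_1)$ is solvable in polynomial time.*

*Proof.* By compactness, noncriticality is an open condition. So (i) implies (ii) by Theorem 2.

Suppose there is a weakly critical plane at $y$, which we may take algebraic. Choose a nearby rational interior point $\bar y$ and a small rational $\tau>0$. Add to $F$ the linear map with matrix $F'(y)-F'(\bar y)-\tau I$. This is an arbitrarily small perturbation, and it preserves Assumption A. The plane is now critical at $\bar y$, so Theorem 3 contradicts (ii). □

## 7. Concluding remarks

The criterion shows where the assumptions of [21] are needed. Consider an economy containing two independent copies of one law. If $a_y(e,e)\ge0$ for some $e\ne0$, then $(e,0)$ and $(0,e)$ span a weakly critical plane. So the doubled law is noncritical exactly when the original is well defined. Under the hypothesis of Corollary 1, strong monotonicity is thus necessary and sufficient for stable tractability of the doubled market. For a single market it is far from necessary, as (2) shows.

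Goods and factors enter the criterion on equal terms. One good with $c'>0$ and one factor with $b'<0$ at some interior point already give a critical plane, although each law alone is noncritical.

The results have three limitations. First, the law is fixed, and the constants in Theorem 2 grow quickly as it approaches a law with a weakly critical plane. Second, the hardness results use exponentially small ε. Third, we do not classify laws that have weakly critical planes but no interior critical plane. These laws form a nowhere dense set, which contains LP itself. Determining the complexity on this boundary is the natural next question.

## References

1. B. Adsul, J. Garg, R. Mehta, M. Sohoni, B. von Stengel, *Fast algorithms for rank-1 bimatrix games*, Oper. Res. **69** (2021).
2. I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.
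3. E. Balas, *Disjunctive programming: properties of the convex hull of feasible points*, Discrete Appl. Math. **89** (1998).
4. Z. M. Balogh, *Size of characteristic sets and functions with prescribed gradient*, J. Reine Angew. Math. **564** (2003).
5. A. Ben-Tal, A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res. **26** (2001).
6. X. Chen, X. Deng, *On the complexity of 2D discrete fixed point problem*, Theoret. Comput. Sci. **410** (2009).
7. X. Chen, D. Paparas, M. Yannakakis, *The complexity of non-monotone markets*, J. ACM **64** (2017).
8. *The computational landscape of constrained cubic regularization and quadratic programming*, arXiv:2612.28880.
9. J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, *The complexity of gradient descent: CLS = PPAD ∩ PLS*, J. ACM **70** (2023).
10. J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, *The complexity of computing KKT solutions of quadratic programs*, arXiv:2311.13738.
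11. M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, R. Tao, *Further collapses in TFNP*, arXiv:2202.07761.
12. M. Gromov, *Partial Differential Relations*, Springer, Berlin, 1986.
13. M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989).
14. A. Hollender, C. Lawrence, E. Segal-Halevi, *Computing approximate roots of monotone functions*, arXiv:2310.07333.
15. A. Hollender, M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, Proc. COLT, 2023.
16. A. Kalavasis, P. Patsilinakos, S. Skoulakis, M. Zampetakis, *CLS hardness of 2D min-max optimization with product constraints*, arXiv:2610.18678.
17. M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, *Polynomial solvability of convex quadratic programming*, Soviet Math. Dokl. **20** (1979).
18. H. Kuhn, *On a theorem of Wald*, Annals of Math. Studies **38** (1956), 265–274.
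19. R. Mehta, *Constant rank two-player games are PPAD-hard*, SIAM J. Comput. **47** (2018).
20. C. H. Papadimitriou, *On the complexity of the parity argument and other inefficient proofs of existence*, J. Comput. System Sci. **48** (1994).
21. R. A. Polyak, *Finding generalized Walras–Wald equilibrium*, Methods Funct. Anal. Topology **14** (2008), no. 3, 242–254.
22. R. A. Polyak, *Nonlinear equilibrium for optimal resource allocation*, Technical Report 12_01_2012, George Mason University.
23. S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res. **17** (1992).
24. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
25. S. Wenger, R. Young, *Lipschitz homotopy groups of the Heisenberg groups*, Geom. Funct. Anal. **24** (2014).
26. D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks **94** (2017).
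27. S. I. Zuchovitsky, R. A. Polyak, M. E. Primak, *One general equilibrium problem*, Soviet Math. Dokl. **14** (1973), no. 2.
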